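# The Exact Parameter Range of a Self-Adaptive Step Size for the Split Minimization Problem and the Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Moudafi–Thakur step size for the split minimization problem has the numerator $\rho(h+l)$, where $h$ and $l$ are the two proximal residuals. Its convergence theory assumes an inequality between $\rho$ and the iterates that can be impossible to satisfy. Kaewyong and Sitthithakerngkiet used the numerator $\rho h$ and omitted that assumption. We study the numerator $\rho h+\sigma l$ with constants $\rho>0$ and $\sigma\ge0$. The split proximal algorithm converges weakly to a solution of every consistent problem in Hilbert spaces if and only if $\sigma>0$ and $\max\{\rho-2,0\}^2+\sigma^2\le4$. The same condition characterizes strong convergence of the inertial Mann-type algorithm to a common solution, under the usual assumptions on its other parameters. For every positive pair outside this range, we construct a problem in the plane on which the split proximal iterates grow geometrically from an open set of initial points. In particular, the exact range for the Moudafi–Thakur step size is $0<\rho\le2$. The convergence theorem stated for the numerator $\rho h$ is false, and we repair it.

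## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a nonzero bounded linear operator with adjoint $A^*$. We write $P_C$ and $\iota_C$ for the projection onto a nonempty closed convex set $C$ and its indicator function, and $t_+=\max\{t,0\}$.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] solves it with step sizes that depend on $\|A\|$. López et al. [3] removed this dependence by a self-adaptive step size with a parameter in $(0,4)$.

Moudafi and Thakur [4] extended this idea to proper lower semicontinuous convex functions $f$ on $H_1$ and $g$ on $H_2$. The split minimization problem (SMP) is to find a point of

$$\Gamma=\{x\in\arg\min f:\ Ax\in\arg\min g\}. \tag{1}$$

It is called consistent if $\Gamma\neq\emptyset$. Fix $\lambda>0$, and for $\mu>0$ put

$$\begin{aligned} h(u)&=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Au\|^2, & G(u)&=A^*(I-\operatorname{prox}_{\lambda g})Au,\\ l_\mu(u)&=\tfrac12\|(I-\operatorname{prox}_{\lambda\mu f})u\|^2, & F_\mu(u)&=(I-\operatorname{prox}_{\lambda\mu f})u. \end{aligned} \tag{2}$$

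The vectors $G$ and $F_\mu$ are usually written $\nabla h$ and $\nabla l$, although in general they are not the gradients of these functions. The split proximal algorithm of [4] is

$$x_{n+1}=\operatorname{prox}_{\lambda\tau_nf}\big(x_n-\tau_nG(x_n)\big), \tag{3}$$

with

$$\tau_n=\rho_n\,\frac{h(x_n)+l_{\tau_n}(x_n)}{\|G(x_n)\|^2+\|F_{\tau_n}(x_n)\|^2}. \tag{4}$$

Its weak convergence was proved under the hypothesis that, for some $\varepsilon>0$,

$$\varepsilon\le\rho_n\le\frac{4h(x_n)}{h(x_n)+l_{\tau_n}(x_n)}-\varepsilon . \tag{5}$$

No $\rho_n$ satisfies (5) when $Ax_n$ minimizes $g$ but $x_n$ does not minimize $f$.

Strongly convergent variants were given in [5–7]. One of the two algorithms of Abbas et al. [7] is

$$x_{n+1}=(1-\delta_n)\operatorname{prox}_{\lambda\tau_nf}\big(x_n-\tau_nG(x_n)\big). \tag{6}$$

To our knowledge, the existing convergence proofs for the step size (4) all use a hypothesis of type (5).

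Kaewyong and Sitthithakerngkiet [8] sought a point of $\Gamma$ that is also fixed by a nonexpansive mapping. They quoted (6) with the range $\rho_n\in(0,4)$. In their own inertial Mann-type algorithm, they deleted $l$ from the numerator of (4) and stated strong convergence without (5). This raises a question: *how much of $l$ must be kept in the numerator, and how much may be kept?* We therefore consider

$$\tau=\Phi_u(\mu):=\frac{\rho\,h(u)+\sigma\,l_\mu(u)}{\|G(u)\|^2+\|F_\mu(u)\|^2}. \tag{7}$$

We call the choice $\mu=\tau$ the *implicit rule* and the choice $\mu=1$ the *explicit rule*. The implicit rule gives (4) when $\sigma=\rho$, and the step size of [8] when $\sigma=0$. For both rules, the answer is the set

$$\mathcal R=\{(\rho,\sigma):\ \rho>0,\ \sigma>0,\ (\rho-2)_+^2+\sigma^2\le4\}, \tag{8}$$

a square joined to a quarter disc.

Wang [9] used both residuals in a step size without a hypothesis like (5), but for the parallel update $x-\tau(F_1(x)+G(x))$, which differs from (3). An exact parameter region is known for an extended Douglas–Rachford method with constant steps [10]. Polyak-type step sizes are known to fail when the optimal value is underestimated [11], whereas all our counterexamples are consistent problems. Our main counterexample borrows one idea from Baillon [12] and Hundal [13]: many short steps can turn a vector with almost no loss of length.

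The paper has three aims: (1) to prove weak and strong convergence on all of $\mathcal R$, including its curved boundary, without (5); (2) to prove that (3) and (6) can diverge in $\mathbb R^2$ for every positive pair outside $\mathcal R$; (3) to show that the case $\sigma=0$ fails, and to repair Theorem 1 of [8].

## 2. Preliminaries

We assume throughout that $\Gamma\ne\emptyset$. Replacing $f,g$ by $\lambda f,\lambda g$, we take $\lambda=1$ in all proofs and examples.

**Property 1** (Ref. [14]). *Let $\phi$ be proper, lower semicontinuous and convex, and let $\mu>0$.*

1. *$p=\operatorname{prox}_{\mu\phi}u$ if and only if $u-p\in\mu\,\partial\phi(p)$. The fixed points of $\operatorname{prox}_{\mu\phi}$ are the minimizers of $\phi$.*
2. *Both $\operatorname{prox}_{\mu\phi}$ and $I-\operatorname{prox}_{\mu\phi}$ are firmly nonexpansive, and $(\mu,u)\mapsto\operatorname{prox}_{\mu\phi}u$ is continuous.*
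3. *If $\xi_n\in\partial\phi(y_n)$, $\xi_n\to0$ and $y_n\rightharpoonup y$, then $y$ minimizes $\phi$.*

**Lemma 1** (Ref. [14]).

1. *If $S$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*
2. *If $\|x_n-z\|$ is nonincreasing for every $z$ in a nonempty set $C$, and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

**Lemma 2** (Ref. [15]). *Suppose that $\Lambda_n\ge0$ and $\Lambda_{n+1}\le(1-b_n)\Lambda_n+b_n\gamma_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\limsup\gamma_n\le0$. Then $\Lambda_n\to0$.*

**Lemma 3.** *For $u\in H_1$, $z\in\Gamma$ and $\mu>0$,*

$$\langle G(u),u-z\rangle\ge2h(u),\qquad \langle F_\mu(u),u-z\rangle\ge\|F_\mu(u)\|^2,\qquad \|G(u)\|^2\le2\|A\|^2h(u). \tag{9}$$

*Moreover, $r_\mu=\|F_\mu(u)\|$ is nondecreasing in $\mu$, and $r_\mu/\mu$ is nonincreasing.*

**Proof.** These facts are standard. The first two inequalities follow from firm nonexpansiveness, and the third from (2). Monotonicity of $\partial f$ and the Cauchy–Schwarz inequality give

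$$0\le\Big\langle \frac{F_\mu(u)}{\mu}-\frac{F_\nu(u)}{\nu},\,F_\nu(u)-F_\mu(u)\Big\rangle\le\Big(\frac{r_\mu}{\mu}-\frac{r_\nu}{\nu}\Big)(r_\nu-r_\mu).$$

For $\mu<\nu$, the last product would be negative if $r_\nu<r_\mu$ or if $r_\nu/\nu>r_\mu/\mu$. □

In particular, $\|F_\mu(u)\|\le\|u-z\|$, and the denominator in (7) vanishes exactly when $u\in\Gamma$. At such points every step size leaves $u$ fixed, and we set $\Phi_u\equiv\sigma/2$.

## 3. Results

We first prove convergence on $\mathcal R$ and then show that $\mathcal R$ cannot be enlarged. Let $S:H_1\to H_1$ be nonexpansive, and put $\Omega=\Gamma\cap\operatorname{Fix}(S)$. We will often use (7) in the form

$$\tau\|G(u)\|^2+\Big(\tau-\frac\sigma2\Big)\|F_\mu(u)\|^2=\rho\,h(u). \tag{10}$$

**Lemma 4.** *Let $\rho,\sigma>0$. If $G(u)\neq0$, then $\Phi_u(\mu)$ lies between $\sigma/2$ and $\rho h(u)/\|G(u)\|^2$. Otherwise, it equals $\sigma/2$. Consequently,*

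$$\Phi_u(\mu)\ge\min\Big\{\frac\sigma2,\frac{\rho}{2\|A\|^2}\Big\}, \tag{11}$$

*and the equation $\tau=\Phi_u(\tau)$ has a positive solution.*

**Proof.** If $G(u)\ne0$, then (7) is a convex combination of the two stated numbers. If $G(u)=0$, then $h(u)=0$ by (9). The bound (11) also follows from (9). Finally, $\Phi_u$ is continuous with values in a compact subinterval of $(0,\infty)$, so it has a fixed point. □

Hypothesis (5) guarantees that the forward step $u-\tau G(u)$ does not move away from any solution. Without (5) it may do so, and the next lemma measures how much the proximal step recovers.

**Lemma 5.** *Let $\tau,\mu>0$, $u\in H_1$ and $z\in\Gamma$. Write $G=G(u)$, $F=F_\mu(u)$, and*

$$y=\operatorname{prox}_{\tau f}(u-\tau G),\qquad \zeta=u-\tau G-y,\qquad D=\|u-z\|^2-\|y-z\|^2 .$$

*Then, for every $\beta\in[0,\tau/\mu]$,*

$$D\ge2\tau\langle G,u-z\rangle+2\beta\|F\|^2-\|\tau G+\beta F\|^2+\|\zeta-\beta F\|^2. \tag{12}$$

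**Proof.** We have $\zeta\in\tau\partial f(y)$ and $F\in\mu\partial f(u-F)$. Since $z$ minimizes $f$,

$$\begin{aligned}\langle\zeta,y-z\rangle&\ge\tau\big(f(y)-f(z)\big)\ge\beta\mu\big(f(y)-f(z)\big)\\ &\ge\beta\mu\big(f(y)-f(u-F)\big)\ge\beta\|F\|^2-\beta\langle F,u-y\rangle .\end{aligned}$$

Using $u-y=\tau G+\zeta$, we obtain

$$\begin{aligned}D&=\|u-y\|^2+2\langle\tau G+\zeta,y-z\rangle\\ &\ge\|u-y\|^2-2\langle\tau G+\beta F,u-y\rangle+2\tau\langle G,u-z\rangle+2\beta\|F\|^2 .\end{aligned}$$

Completing the square gives (12). □

**Assumption 1.** *The parameters satisfy the following conditions.*

- **(A1)** $\alpha_n\ge0$ and $\sup\alpha_n<1$. If $S\ne I$, then also $\inf\alpha_n>0$.
- **(A2)** $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum\delta_n=\infty$.
- **(A3)** $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|/\delta_n\to0$.
- **(A4)** $(\rho_n,\sigma_n)\in\mathcal R$ and $\rho_n,\sigma_n\ge\varepsilon$ for some $\varepsilon>0$.
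- **(A5)** $\tau_n=\Phi_{u_n}(\mu_n)$ with the parameters $(\rho_n,\sigma_n)$, where $0<\mu_n\le\max\{1,\tau_n\}$.

Condition (A3) can always be enforced, since $\theta_n$ is chosen after $x_n$ is known. Condition (A5) covers the explicit rule and every solution of the implicit rule.

**Lemma 6.** *Let $\{u_n\}\subset H_1$ and $z\in\Gamma$, and assume (A4) and (A5). Put $y_n=\operatorname{prox}_{\tau_nf}(u_n-\tau_nG(u_n))$. Then*

$$D_n:=\|u_n-z\|^2-\|y_n-z\|^2\ge0 .$$

*If $\{u_n\}$ is bounded and $D_n\to0$, then $u_n-y_n\to0$ and every weak cluster point of $\{u_n\}$ lies in $\Gamma$.*

**Proof.** We omit the index $n$ and use the notation of Lemma 5, with $h=h(u)$ and $l=\frac12\|F\|^2$. By (11), $\tau$ is bounded away from zero. By (A4), $\sigma\le2$ and $4-\rho\ge\varepsilon^2/4$. Taking $\beta=0$ in (12) gives

$$D\ge2\tau\langle G,u-z\rangle-\tau^2\|G\|^2+\|\zeta\|^2. \tag{13}$$

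We divide the indices into two classes. In each class we show that $D\ge0$ and that, under the additional hypotheses,

$$\tau G\to0\quad\text{and}\quad\zeta\to0 . \tag{14}$$

**Case 1.** Suppose that $\tau\ge\sigma/2$. Then $\tau\|G\|^2\le\rho h$ by (10). Hence (9) and (13) give

$$D\ge(4-\rho)\tau h+\|\zeta\|^2\ge0 .$$

If $D\to0$, then $\zeta\to0$ and $\tau^2\|G\|^2\le\rho\tau h\to0$.

**Case 2.** Suppose that $\tau<\sigma/2$. Then $\tau<1$, so $\mu\le1$. Put $c=\min\{1,\sqrt{4/\rho-1}\}$. We claim that

$$(1+c^2)\rho\le4,\qquad(1+c^2)\sigma\le4c. \tag{15}$$

For $\rho\le2$, this is clear because $c=1$. For $\rho>2$, the first relation is an equality and the second reads $\sigma\le\sqrt{\rho(4-\rho)}$, which is (8). In particular, $c\ge\varepsilon/4$.

The choice $\beta=c\tau$ is allowed in (12). Also,

$$\|G+cF\|^2+\|cG-F\|^2=(1+c^2)\big(\|G\|^2+\|F\|^2\big)=\frac{(1+c^2)(\rho h+\sigma l)}{\tau}.$$

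Combining these facts with (9) and (15), we find

$$D\ge\tau\big[4-(1+c^2)\rho\big]h+\tau\big[4c-(1+c^2)\sigma\big]l+\tau^2\|cG-F\|^2\ge0 . \tag{16}$$

Both brackets vanish on the curved boundary of $\mathcal R$, so we use only the last term. If $\{u_n\}$ is bounded and $D\to0$, then $G$ is bounded and $cG-F\to0$. By (9),

$$c\langle G,u-z\rangle=\langle F,u-z\rangle+o(1)\ge\|F\|^2+o(1)=c^2\|G\|^2+o(1).$$

Substitution in (13) yields

$$D\ge\tau(2c-\tau)\|G\|^2+\|\zeta\|^2+o(1).$$

Since $\tau<\sigma/2\le2c/(1+c^2)$, we have $2c-\tau\ge c^3\ge(\varepsilon/4)^3$. This proves (14) in Case 2.

By (14), $u-y=\tau G+\zeta\to0$. Since $\tau$ is bounded away from zero, the subgradients $\zeta/\tau\in\partial f(y)$ tend to zero, and $G\to0$. Then $h\to0$ by (9). If $\bar u$ is a weak cluster point, Property 1 gives $\bar u\in\arg\min f$, and Lemma 1 applied to $\operatorname{prox}_g$ gives $A\bar u\in\arg\min g$. □

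The following is the iteration of [8] with the step size (7).

**Algorithm 1.**

*Initialization:* Choose $\lambda>0$ and $v,x_0,x_1\in H_1$.

*Iterative step:* For $n\ge1$, compute

$$\begin{aligned}u_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\operatorname{prox}_{\lambda\tau_nf}\big(u_n-\tau_nG(u_n)\big),\qquad \tau_n=\Phi_{u_n}(\mu_n),\\ w_n&=\delta_nv+(1-\delta_n)y_n,\\ x_{n+1}&=\alpha_nx_n+(1-\alpha_n)Sw_n .\end{aligned}$$

**Theorem 1.**

1. *If $\Gamma\neq\emptyset$ and (A4)–(A5) hold with $u_n=x_n$, then the sequence (3) converges weakly to a point of $\Gamma$.*
2. *If $\Omega\ne\emptyset$ and (A1)–(A5) hold, then the sequence generated by Algorithm 1 converges strongly to $P_\Omega v$.*

**Proof.** For (3), Lemma 6 shows that $\|x_n-z\|$ is nonincreasing for each $z\in\Gamma$. Hence $D_n\to0$, and all weak cluster points lie in $\Gamma$. Lemma 1 gives the first assertion.

For the second, put $z=P_\Omega v$, $b_n=(1-\alpha_n)\delta_n$ and $\eta_n=\theta_n\|x_n-x_{n-1}\|/\delta_n$. Since $\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|+\delta_n\eta_n$,

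$$\|x_{n+1}-z\|\le(1-b_n)\|x_n-z\|+b_n\big(\|v-z\|+\eta_n\big).$$

Thus $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded. Write $\Lambda_n=\|x_n-z\|^2$. For some constant $M$,

$$\begin{aligned}\|u_n-z\|^2&\le\Lambda_n+M\delta_n\eta_n,\\ \|w_n-z\|^2&\le(1-\delta_n)\big(\|u_n-z\|^2-D_n\big)+2\delta_n\langle v-z,w_n-z\rangle,\\ \Lambda_{n+1}&\le\alpha_n\Lambda_n+(1-\alpha_n)\|w_n-z\|^2-\alpha_n(1-\alpha_n)\|x_n-Sw_n\|^2 .\end{aligned}$$

Together these give $\Lambda_{n+1}\le(1-b_n)\Lambda_n+b_n\gamma_n-E_n$, where

$$\begin{aligned}\gamma_n&=M\eta_n+2\langle v-z,w_n-z\rangle,\\ E_n&=(1-\alpha_n)\big[(1-\delta_n)D_n+\alpha_n\|x_n-Sw_n\|^2\big]\ge0 .\end{aligned}$$

By Lemma 2, it suffices to show that $\limsup(\gamma_n-E_n/b_n)\le0$.

Suppose instead that $\gamma_n-E_n/b_n\ge\kappa>0$ along a subsequence, on which we may assume $w_n\rightharpoonup w$. Along it, $E_n\le b_n\gamma_n\to0$, so $D_n\to0$. Lemma 6 gives $u_n-y_n\to0$. Therefore $w_n-u_n\to0$, $w_n-x_n\to0$ and $w\in\Gamma$.

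If $S\ne I$, then (A1) also gives $x_n-Sw_n\to0$, so $Sw=w$ by Lemma 1. In either case $w\in\Omega$. Hence $\gamma_n\to2\langle v-z,w-z\rangle\le0$ along the subsequence, contradicting $\gamma_n\ge\kappa$. □

We now turn to necessity. Fix $\rho,\sigma>0$ with $(\rho,\sigma)\notin\mathcal R$, and fix either the explicit or the implicit rule. In our examples, $H_1=\mathbb R^2$, the function $f$ is the square of a norm, and $g=\iota_{(-\infty,0]^d}$. Thus $\Gamma=\{0\}$, and

$$2h(x)=\sum_a\langle a,x\rangle_+^2,\qquad G(x)=\sum_a\langle a,x\rangle_+\,a,$$

where $a$ runs over the rows of $A$. Wherever the step size $\tau$ is unique, write

$$Tx=\operatorname{prox}_{\tau f}(x-\tau G(x)).$$

For $t>0$ we have $\Phi_{tx}=\Phi_x$, and so $T(tx)=tTx$. Let $e_1=(1,0)$.

We first construct a single step that increases the norm.

**Lemma 7.** *There exist a squared norm $f$, a vector $a$ with $\langle a,e_1\rangle>0$, a unit vector $q$ with polar angle $\psi_0\in(0,\pi/4)$, and a closed disc $U$ centered at $e_1$ in the open right half-plane with the following property. If $A$ has the single row $a$, then at every $x\in U$ the step size is unique and*

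$$Tx=\gamma(x)\,q\quad\text{with }\gamma(x)>1 .$$

**Proof.** Since $(\rho-2)_+^2+\sigma^2>4$, there is $p>0$ with $16p^2-8(\rho-2)p+4-\sigma^2<0$. Indeed, take $p=(\rho-2)/4$ if $\rho>2$, and take $p$ small otherwise. Equivalently,

$$\frac{\rho p}{2}+\frac{\sigma^2}{16}>\Big(p+\frac12\Big)^2. \tag{17}$$

For small $\epsilon>0$, put

$$t=\Big(\frac{\rho p}2+\frac{\sigma^2}{16}-\epsilon^2p^2\Big)^{1/2},\qquad w=(\epsilon^2p,-\epsilon t),$$

and consider the orthonormal vectors $q=(\sqrt{1-\epsilon^2},\epsilon)$ and $q'=(\epsilon,-\sqrt{1-\epsilon^2})$. Then

$$\langle e_1-w,q\rangle=1+\epsilon^2\big(t-p-\tfrac12\big)+O(\epsilon^4).$$

By (17), we can fix $\epsilon<1/2$ for which this number exceeds $1$.

Let $a$ be the positive multiple of $w$ such that $G(e_1)=\langle a,e_1\rangle a=4w/\sigma$. Then

$$h(e_1)=\tfrac12\langle G(e_1),e_1\rangle=\frac{2\epsilon^2p}{\sigma},\qquad\|G(e_1)\|^2=\epsilon^2\Big(\frac{8\rho p}{\sigma^2}+1\Big).$$

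Near $e_1$, define

$$\bar\tau(x)=\frac{\rho h(x)+\frac\sigma2\langle x,q'\rangle^2}{\|G(x)\|^2+\langle x,q'\rangle^2}.$$

Substitution gives $\bar\tau(e_1)=\sigma/4$, so $\bar\tau(e_1)G(e_1)=w$. Choose $U$ so small that, on $U$,

$$\langle a,x\rangle>0,\qquad\langle x,q\rangle>0,\qquad\langle x-\bar\tau(x)G(x),q\rangle>1. \tag{18}$$

For $k\ge1$, let

$$f_k(x)=\tfrac12\big(k^{-1}|\langle x,q\rangle|+k^2|\langle x,q'\rangle|\big)^2 .$$

For $s>0$, we have $\partial f_k(sq)=\{k^{-2}sq+\eta q':|\eta|\le ks\}$. Therefore

$$\operatorname{prox}_{\mu f_k}x=\frac{\langle x,q\rangle}{1+\mu k^{-2}}\,q\qquad\text{if }\langle x,q\rangle>0\text{ and }|\langle x,q'\rangle|\le\frac{k\mu\langle x,q\rangle}{1+\mu k^{-2}} . \tag{19}$$

Let $J$ be the smallest interval containing $1$, $\sigma/2$ and $\rho/(2\|a\|^2)$. By Lemma 4, it contains every step size at every point of $U$, for every $k$. For large $k$, (19) applies to all $x\in U$ and $\mu\in J$, and gives

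$$\|F_\mu(x)\|^2=\langle x,q'\rangle^2+\frac{\mu^2\langle x,q\rangle^2}{(k^2+\mu)^2}.$$

As $k\to\infty$, it follows that $\Phi_x(\mu)\to\bar\tau(x)$ and $\Phi_x'(\mu)\to0$ uniformly on $U\times J$. So for large $k$ the step size $\tau$ is unique, and it tends to $\bar\tau(x)$ uniformly on $U$.

By (18) and compactness, for large $k$ formula (19) also applies to $x-\tau G(x)$ with $\mu=\tau$, and its coefficient exceeds $1$. Take $f=f_k$ for such a $k$. □

One expanding step does not imply divergence, because later steps may undo it. We now add rows to $A$ so that the algorithm itself carries $q$ back to the ray of $e_1$ with almost no loss of length.

**Theorem 2.** *Let $\rho,\sigma>0$ with $(\rho,\sigma)\notin\mathcal R$, and fix the explicit or the implicit rule. There exist a squared norm $f$ on $\mathbb R^2$, an integer $d$ and a matrix $A\in\mathbb R^{d\times2}$ such that, for $g=\iota_{(-\infty,0]^d}$, we have $\Gamma=\{0\}$ and the following hold.*

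1. *For every $x_1$ in a nonempty open set, the sequence (3) satisfies $\lim\|x_n\|^{1/n}>1$. So does the sequence (6) whenever $\delta_n\in[0,1)$ and $\delta_n\to0$.*
2. *There is a rotation $S$ such that Algorithm 1, with $v=0$, $x_0=x_1=e_1$, $\theta_n=0$ and any parameters satisfying (A1)–(A2), has $\|x_n\|\to\infty$.*

*The step sizes along all these sequences are uniquely determined.*

**Proof.** Take $f,a,q,\psi_0,U$ from Lemma 7. Put $\gamma=\gamma(e_1)>1$ and $s_0=\tan\psi_0<1$. Since $f$ is a squared norm, there is $K$ such that

$$\|\xi\|\le K\|y\|\qquad\text{for all }y\in\mathbb R^2,\ \xi\in\partial f(y). \tag{20}$$

We will choose a large number $B>1/s_0$, and then $\omega\in(0,1/B]$. The constants in $O(\cdot)$ below depend only on $\rho,\sigma,f,a$.

**Step 1: The matrix.** Let $A$ have the rows $a$ and

$$a_j=2^{j/2}\omega^{-1}(-j\omega,\,1),\qquad0\le j\le s_0/\omega .$$

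On the closed lower half of $U$, we have $\langle a_j,x\rangle\le0$ for all $j$. Hence the conclusion of Lemma 7 remains true there.

Now consider

$$x=(1,s),\qquad B\omega^2\le s\le s_0. \tag{21}$$

Put $x^\perp=(-s,1)$ and

$$V=\omega^{-2}\sum_{j\ge0}2^j(s-j\omega)_+,\qquad W=\omega^{-2}\sum_{j\ge0}2^j(s-j\omega)_+^2 .$$

These sums are locally finite, hence continuous in $(s,\omega)$. Directly from the definitions,

$$2h(x)=\langle a,x\rangle_+^2+W,\qquad G(x)=\langle a,x\rangle_+a+Vx^\perp+We_1. \tag{22}$$

We claim that

$$V\ge s/\omega^2\ge B,\qquad W\le24\,\omega V. \tag{23}$$

The first bound comes from the term $j=0$. For the second, let $m$ be the largest integer with $m\omega<s$. If $m=0$, then $W=sV\le\omega V$. If $m\ge1$, then

$$W\le2^m\sum_{i\ge0}2^{-i}(i+1)^2=12\cdot2^m,$$

while the term $j=m-1$ gives $\omega V\ge2^{m-1}$. This proves (23).

By (22) and (23), for large $B$,

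$$G(x)=V\big(x^\perp+O(1/B)\big),\qquad V/2\le\|G(x)\|\le2V. \tag{24}$$

**Step 2: The step size on (21).** Let $r_\mu=\|F_\mu(x)\|\le\sqrt2$. By (20), $r_\mu/\mu\le K\sqrt2$. Lemma 3 then gives, for $\nu>\mu$,

$$0\le r_\nu^2-r_\mu^2\le2\sqrt2\,(\nu-\mu)\frac{r_\mu}{\mu}\le4K(\nu-\mu).$$

If $B^2>8\sigma K$, the left side of (10) with $\mu=\tau$ is therefore strictly increasing in $\tau$. It is also jointly continuous in $(\tau,s,\omega)$. Thus the implicit step size is unique and continuous in $(s,\omega)$. The same is immediate for the explicit rule.

For either rule, (7) and (22)–(24) give

$$\tau V=O\Big(\frac{1+W}{V}\Big)=O\Big(\frac1V+\omega\Big)=O(1/B). \tag{25}$$

**Step 3: Each step is almost a rotation.** Let $y=Tx$. Then $y=x-\tau(G(x)+\xi)$ for some $\xi\in\partial f(y)$. Since $\|y\|\le\|x-\tau G(x)\|=O(1)$, (20) gives $\xi=O(1)$. By (24) and $V\ge B$, we can write

$$y=x-\nu(x^\perp+\kappa x),\qquad\nu=\tau V\big(1+O(1/B)\big),\qquad\kappa=O(1/B).$$

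Let $\chi=\|y\|/\|x\|$, and let $\varphi$ be the clockwise angle from $x$ to $y$. Then

$$\chi\sin\varphi=\nu,\qquad \chi\cos\varphi=1-\kappa\nu,$$

and so $\chi(\cos\varphi+\kappa\sin\varphi)=1$. By (25), for large $B$ we obtain

$$\frac{\tau V}{2}\le\varphi\le2\tau V,\qquad\chi\ge\frac1{1+|\kappa|\varphi}\ge\exp(-M\varphi/B), \tag{26}$$

where $M$ is independent of $B$ and $\omega$. Fix $B$ large enough for all the preceding estimates and for

$$\gamma\exp(-M\psi_0/B)>1. \tag{27}$$

**Step 4: Choosing $\omega$ to close the orbit.** The points (21) have polar angles $\psi\in[\psi_\omega^*,\psi_0]$, where $\psi^*_\omega=\arctan(B\omega^2)$. Write $\varphi_\omega(\psi)$ for the angle in Step 3. It is positive and continuous in $(\omega,\psi)$.

At $s=B\omega^2\le\omega$, we have $V=B$. For small $\omega$, we also have $h(x)\ge h_0:=\langle a,e_1\rangle^2/4$ at this point. Thus (7), (24) and (26) give

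$$\varphi_\omega(\psi^*_\omega)\ge\frac B2\cdot\frac{\rho h_0}{4B^2+2}.$$

The right side does not depend on $\omega$. Hence there is $\omega_0\in(0,1/B]$ such that

$$\psi^*_\omega-\varphi_\omega(\psi^*_\omega)<0\qquad\text{for }0<\omega\le\omega_0 . \tag{28}$$

Starting from $\psi_0$, define the auxiliary sequence

$$\psi_{i+1}=\hat\psi_i-\varphi_\omega(\hat\psi_i),\qquad\hat\psi_i=\max\{\psi_i,\psi^*_\omega\}.$$

Each $\psi_i$ is continuous in $\omega\in(0,\omega_0]$. For fixed $\omega$, the function $\varphi_\omega$ has a positive minimum. Together with (28), this shows that there is a first index $N=N(\omega)$ with $\psi_N\le0$.

By (23), (25) and (26), $\varphi_\omega\to0$ uniformly on $[\psi_0/2,\psi_0]$ as $\omega\to0$. Hence $N(\omega)\to\infty$. If $\psi_{N(\omega)}<0$ held for every $\omega$, then $N$ would be locally constant, and therefore constant on $(0,\omega_0]$. This is impossible, so we can fix $\omega$ with $\psi_N=0$.

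For this $\omega$, we have $\psi_i>\psi^*_\omega$ for all $i<N$, since otherwise (28) would give $\psi_{i+1}<0$. Thus $\psi_0,\dots,\psi_N$ are the actual polar angles of $q,Tq,\dots,T^Nq$. The turning angles add up to $\psi_0$, so (26) gives

$$T^Nq=\bar\chi e_1,\qquad\bar\chi\ge\exp(-M\psi_0/B).$$

Since $Te_1=\gamma q$, it follows from (27) that

$$T^{N+1}q=\bar\gamma q\qquad\text{with }\bar\gamma=\gamma\bar\chi>1 .$$

**Step 5: Divergence.** Every $x_1$ in the open lower half of $U$ is mapped to a positive multiple of $q$. Hence $\|T^nx_1\|^{1/n}\to\bar\gamma^{1/(N+1)}>1$. By homogeneity, the sequence (6) is

$$x_{n+1}=\prod_{i\le n}(1-\delta_i)\,T^nx_1,$$

and the $n$th root of the product tends to $1$. This proves the first assertion.

For the second, let $S$ be the rotation with $Sq=e_1$, so that $\Omega=\{0\}$. The iterates stay on the ray of $e_1$ and satisfy

$$x_{n+1}=\big[\alpha_n+(1-\alpha_n)(1-\delta_n)\gamma\big]x_n .$$

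The factors are positive, and their lower limit exceeds $1$. □

For $\sigma=0$, we follow [8] in taking $\tau=0$ when $h(u)=0$. For finite-valued $f$, the proximal step is then the identity.

**Corollary 1.** *Let $\rho>0$ and $\sigma\ge0$ be constant, and fix the explicit or the implicit rule. The following are equivalent.*

1. *$(\rho,\sigma)\in\mathcal R$.*
2. *For every consistent SMP, every sequence (3) converges weakly to a point of $\Gamma$.*
3. *For every problem with $\Omega\ne\emptyset$, every sequence generated by Algorithm 1 under (A1)–(A3) converges strongly to $P_\Omega v$.*

**Proof.** Theorem 1 shows that the first statement implies the other two. If $(\rho,\sigma)\notin\mathcal R$, both fail, by Theorem 2 when $\sigma>0$ and by Example 1 below when $\sigma=0$. □

**Remark 1.**

(a) Take $\sigma_n=\rho_n$. For consistent problems, the Moudafi–Thakur algorithm converges weakly whenever $\varepsilon\le\rho_n\le2$, without (5). For every constant $\rho>2$, it can diverge.

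(b) Take also $S=I$, $v=0$ and $\alpha_n=\theta_n=0$. Under (A2), algorithm (6) converges strongly to the minimum-norm solution whenever $\varepsilon\le\rho_n\le2$. The bound $2$ is again sharp.

(c) Theorem 1 of [8] becomes true, under its original hypotheses, if $\sqrt{\rho_n(4-\rho_n)}\;l$ is added to the numerator of its step size. Its assumption $\inf\rho_n(4-\rho_n)>0$ then implies (A4).

(d) If $0<\sigma\|A\|^2\le\rho<4$, then (11) places every index in Case 1 of Lemma 6. The proof of Theorem 1 then applies even when $(\rho,\sigma)\notin\mathcal R$. Tests of (4) with $A=I$ therefore cannot reveal the threshold $2$.

(e) For (3) with the explicit rule and $0<\sigma=\rho<2$, the choice $\beta=\tau$ is always allowed in (12). Summing (16) with $c=1$ and using (11) gives

$$\sum_{n\ge1}\big(h(x_n)+l_1(x_n)\big)\le\frac{\max\{1,\|A\|^2\}}{\rho(2-\rho)}\operatorname{dist}(x_1,\Gamma)^2 .$$

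## 4. Applications and Examples

The examples in this section are computed exactly. The first is a counterexample to Theorem 1 of [8].

**Example 1.** Let $H_1=H_2=\mathbb R$, $A=S=I$, $f(x)=x^2/2$ and $g=\iota_{[-1,1]}$, so that $\Omega=\{0\}$. Take $v=x_0=x_1=1$. Since $h(1)=0$, the choice $\sigma=0$ gives $\tau_n=0$ and $x_n=1$ for all $n$. This holds for (3) and for Algorithm 1, whatever the other parameters are.

Hypothesis (5) also fails at $x_1$ for every $\rho_1$, so the theorem of [4] does not apply. Theorem 1 above applies for every $(\rho,\sigma)\in\mathcal R$.

The failure for $\sigma=0$ also occurs when all step sizes are positive.

**Example 2.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $A(s,t)=s$, $f(s,t)=|t|$, $g=\iota_{\{0\}}$ and $S=I$. Again $\Omega=\{0\}$. Use Algorithm 1 with the implicit rule and

$$\rho=2,\quad\sigma=0,\quad\alpha_n=\tfrac12,\quad\theta_n=0,\quad\delta_n=(n+1)^{-1/2},\quad v=(0,2).$$

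Write $x_n=(s_n,t_n)$, with $s_1>0$ and $t_1=2$. As long as $s_n>0$ and $1\le t_n\le2$, the step size is the root in $(0,1)$ of $\tau(s_n^2+\tau^2)=s_n^2$. Hence

$$0<\tau_n\le s_n^{2/3},\qquad0<s_{n+1}\le\Big(1-\frac{\delta_n}2\Big)s_n,\qquad0\le2-t_{n+1}\le2-t_n+\tau_n .$$

The series $\sum_n\prod_{i<n}(1-\delta_i/2)^{2/3}$ converges. For small $s_1$, induction therefore gives $\sum\tau_n\le1$ and $t_n\ge1$ for all $n$. The iterates stay away from $\Omega$.

**Remark 2.** The proof in [8] infers that a cluster point minimizes $f$ because the residuals of $\operatorname{prox}_{\lambda\tau_nf}$ tend to zero. This inference can fail when $\tau_n\to0$. A positive $\sigma$ prevents that, by (11).

The last example shows an expanding step with integer data.

**Example 3.** Let $A(s,t)=2t-s$, $f=\iota_{\mathbb R\times\{0\}}$, $g=\iota_{\{0\}}$ and $\sigma=\rho=3$. At $u=(1,1)$, we have

$$h=l_\mu=\tfrac12,\qquad G=(-1,2),\qquad F_\mu=(0,1).$$

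Both rules give $\tau=1/2$, and the next point is $(3/2,0)$, whose norm exceeds $\sqrt2$. Let $S$ be the rotation by $\pi/4$, and take $v=0$, $\theta_n=0$ and $x_1=u$. Algorithm 1 becomes

$$x_{n+1}=\Big[\alpha_n+(1-\alpha_n)(1-\delta_n)\frac{3}{2\sqrt2}\Big]x_n,$$

which is unbounded under (A1)–(A2).

## 5. Conclusions

We determined all constant weights $\rho>0$ and $\sigma\ge0$ for which the self-adaptive step size with numerator $\rho h+\sigma l$ solves every consistent split minimization problem. Some multiple of $l$ must be kept. Its weight may be as large as $2$ when $\rho\le2$, and as large as $\sqrt{\rho(4-\rho)}$ when $2<\rho<4$. The range is the same for the explicit and implicit rules, and for the common solution algorithm under (A1)–(A3). Inside it, neither $\|A\|$ nor hypothesis (5) is needed. For each positive pair outside it, divergence already occurs in the plane.

## References

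1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Moudafi, A.; Thakur, B.S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.* **2014**, *8*, 2099–2110.
5. Shehu, Y.; Cai, G.; Iyiola, O.S. Iterative approximation of solutions for proximal split feasibility problems. *Fixed Point Theory Appl.* **2015**, *2015*, 123.
6. Yao, Y.; Yao, Z.; Abdou, A.A.N.; Cho, Y.J. Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. *Fixed Point Theory Appl.* **2015**, *2015*, 205.
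7. Abbas, M.; AlShahrani, M.; Ansari, Q.H.; Iyiola, O.S.; Shehu, Y. Iterative methods for solving proximal split minimization problems. *Numer. Algorithms* **2018**, *78*, 193–215.
8. Kaewyong, N.; Sitthithakerngkiet, K. A self-adaptive algorithm for the common solution of the split minimization problem and the fixed point problem. *Axioms* **2021**, *10*, 109.
9. Wang, F. A new iterative method for the split common fixed point problem in Hilbert spaces. *Optimization* **2017**, *66*, 407–415.
10. Nilsson, M.; Åkerman, A.; Giselsson, P. Extending Douglas–Rachford splitting for convex optimization. *arXiv* **2025**, arXiv:2511.19637.
11. Orabona, F.; D'Orazio, R. New perspectives on the Polyak stepsize: Surrogate functions and negative results. *arXiv* **2025**, arXiv:2505.20219.
12. Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* **1978**, *28*, 369–376.
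13. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
14. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
15. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
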